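# SINGLE-RELEASE CALIBRATION: MINIMAX-OPTIMAL SELF-CONSISTENT COVERAGE OVER LONG TREATMENT HORIZONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When prediction sets guide sequential treatment, each conformal threshold changes the population on which all later thresholds must be valid. Self-Consistent Conformal Prediction (SCCP) calibrates such thresholds from historical trajectories and attains asymptotic stagewise coverage at a fixed horizon. With $T$ stages, $K$ candidates per stage and importance weights bounded by $B$, its coverage shortfall from $N$ trajectories is bounded at the order $B\sqrt{T\log K/N}$. We propose *Single-Release Calibration* (SRC), which returns one threshold per stage with error of order $\sqrt{B\log(TK/\delta)/N}$. With a known historical policy, and with probability $1-\delta$, its thresholds attain the nominal level at every stage and have nearly the smallest stagewise size. We prove that this rate is minimax optimal in $N$, $T$, $K$, $B$ and $\delta$ simultaneously. A second construction keeps the logarithmic dependence on the horizon when the cumulative weights have only a bounded second moment. Finally, we show that a new procedure is needed: SCCP can undercover by a constant when $T$ is proportional to $N$, even with $K=2$ and $B=3/2$.

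## 1 INTRODUCTION

Prediction sets are a natural way to present uncertainty to a clinician. Conformal prediction builds them by keeping the outcomes whose nonconformity score is at most a calibrated threshold (Vovk et al., 2005). In longitudinal care, however, the set shown at one stage influences treatment, and treatment influences the patients seen at later stages. A schedule $\boldsymbol q=(q_0,\dots,q_{T-1})$ therefore induces its own trajectory law $P_{\boldsymbol q}$, and the stage-$t$ score $R_t$ should satisfy

$$\mathbb P_{P_{\boldsymbol q}}\{R_t\le q_t\}\ge 1-\alpha,\qquad t=0,\dots,T-1. \tag{1}$$

Anonymous (2026) formulated this problem and proposed SCCP, which estimates the left side of Eq. 1 by importance weighting and selects thresholds in treatment order. Their main result (Proposition 2 and Appendix A.2 there) gives coverage at least $1-\alpha-\Delta_N$ at all stages. Here $\Delta_N=o_{\mathbb P}(1)$ for fixed $T$ and $K$. If the historical policy is known, then with probability $1-\delta$,

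$$\Delta_N\lesssim B\sqrt{\frac{T\log K+\log(1/\delta)}{N}}. \tag{2}$$

The term $T\log K$ pays for data reuse. The weights at stage $t$ depend on earlier thresholds, which were selected on the same patients, so the analysis controls all $K^T$ schedules. For a policy fixed in advance, only $TK$ coverages would have to be estimated.

Two questions follow. *(i) Does reusing patients across stages really damage coverage? (ii) If so, must every procedure pay for it?*

The answer to the first is yes, since SCCP can overfit through its own earlier thresholds. The answer to the second is no. Up to a constant, self-consistent calibration achieves the error bound available for a treatment process fixed in advance.

### 1.1 Our contribution

We propose SRC, short for *Single-Release Calibration*. A trajectory is withheld from the selection rule until a random release stage. At that stage it receives a signed coefficient that is never revised. Thresholds influenced by a patient therefore cannot alter that patient's contribution.

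We make three contributions. First, under the assumptions behind Eq. 2, we replace its right side by

$$\varepsilon_N=21\sqrt{\frac{B\log(6TK/\delta)}{N}}, \tag{3}$$

and obtain nominal coverage together with a guarantee on set size (Propositions 1 and 2). For fixed $B$ and $K$, the error vanishes whenever $\log T=o(N)$, whereas Eq. 2 requires $T=o(N)$. Second, we replace the bound on cumulative weights by a second-moment bound and a one-step bound, at the cost of powers of $\log N$ (Proposition 3). Third, we prove that Eq. 3 is minimax optimal and that SCCP does not attain it (Propositions 4 and 5).

## 2 PRELIMINARIES

### 2.1 Recap: Self-Consistent Conformal Prediction

We use the model of Anonymous (2026). A trajectory is $\tau=(S_0,A_0,Y_1,S_1,\dots,A_{T-1},Y_T,S_T)$. Given the past, the treatment $A_t$ is drawn from $\mu_t(\cdot\mid S_t)$ under the historical law $P_\mu$, and from $\pi_{t,q_t}(\cdot\mid S_t)$ under $P_{\boldsymbol q}$. The score is $R_t=r(S_t,A_t,Y_{t+1})$, and the prediction set is $C_u(s,a)=\{y:r(s,a,y)\le u\}$. The threshold $q_t$ belongs to a grid $\mathcal G_t$ with at most $K$ points.

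**Assumption 1** (Identification)**.** *The $N$ calibration trajectories are i.i.d. from $P_\mu$. The score, grids and policy family are fixed before calibration. The law of $S_0$ and the transition kernels from $(S_t,A_t)$ to $(Y_{t+1},S_{t+1})$ do not depend on the policy. Finally, $\pi_{t,u}(a\mid s)>0$ implies $\mu_t(a\mid s)>0$.*

Write

$$\rho_t(u)=\frac{\pi_{t,u}(A_t\mid S_t)}{\mu_t(A_t\mid S_t)},\qquad W_t(\boldsymbol q)=\prod_{h=0}^t\rho_h(q_h),\qquad W_{-1}=1.$$

Throughout, $\mathbb E_\mu$ averages over a new trajectory from $P_\mu$ with all thresholds held fixed. For each schedule, $W_t(\boldsymbol q)$ is a martingale with mean one. By the change of measure in Proposition 1 of Anonymous (2026), the coverage and mean set size under $P_{\boldsymbol q}$ are

$$\mathrm{Cov}_t(\boldsymbol q_{0:t})=\mathbb E_\mu[W_t(\boldsymbol q)\mathbf 1\{R_t\le q_t\}],\qquad \mathrm{Size}_t(\boldsymbol q_{0:t})=\mathbb E_\mu[W_t(\boldsymbol q)\,\mathrm{size}(C_{q_t}(S_t,A_t))].$$

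We take sizes to be bounded and scaled to $[0,1]$. Our coverage conclusions do not need this.

**Assumption 2** (Bounded weights)**.** *Almost surely, $W_t(\boldsymbol q)\le B$ for all stages and all schedules on the grids.*

Given $\widehat{\boldsymbol q}_{0:t-1}$, SCCP estimates both quantities for every $u\in\mathcal G_t$ by self-normalized averages with weights $W_t(\widehat{\boldsymbol q}_{0:t-1},u)$. It then minimizes estimated size subject to estimated coverage at least $1-\alpha$.

### 2.2 Calibration from Finitely Many Trajectories

**Calibration objective.** Coverage alone is achieved by reporting every outcome, so a meaningful rate must also constrain size. We use the stagewise criterion that SCCP optimizes. A procedure may stop and report that no threshold is available. We call it *$(\varepsilon,\delta)$-accurate* if, with probability at least $1-\delta$, both of the following hold at every stage it reaches.

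1. A returned threshold satisfies $\mathrm{Cov}_t(\widehat{\boldsymbol q}_{0:t})\ge1-\alpha-\varepsilon$.
2. If $u\in\mathcal G_t$ has $\mathrm{Cov}_t(\widehat{\boldsymbol q}_{0:t-1},u)\ge1-\alpha+\varepsilon$, then a threshold is returned and $\mathrm{Size}_t(\widehat{\boldsymbol q}_{0:t})\le\mathrm{Size}_t(\widehat{\boldsymbol q}_{0:t-1},u)+\varepsilon$.

These statements concern the single schedule that is deployed. Coverage is not averaged over calibration samples or over a mixture of schedules.

## 3 HOW EXISTING METHODS HANDLE DATA REUSE

Weighted conformal prediction treats a fixed target law (Tibshirani et al., 2019). Zheng & Jin (2026) obtain finite-sample coverage for a single decision induced by the prediction sets. Prinster et al. (2026) and Angelopoulos (2026) bound expected risk in terms of the stability of the calibration rule. For a whole schedule, three general strategies are available.

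**(i) Uniform control.** Learn then Test (Angelopoulos et al., 2025) with a Bonferroni correction, and the bounds of Aldirawi et al. (2026) for nonmonotone losses, pay the logarithm of the number of candidates. That number is $K^T$ here. Bernstein's inequality improves the dependence on $B$ in Eq. 2, but it leaves the term $T\log K$.

**(ii) Fresh data at each stage.** Splitting the cohort removes the dependence between stages and multiplies the sample size by $T$. Yang et al. (2026) study this design for nested coverage events. They also show that strict survivors can be reused when scores are fixed. That argument concerns nested events and does not treat threshold-dependent likelihood ratios.

**(iii) Adaptive data analysis.** Each coverage estimate is an adaptively chosen statistical query (Dwork et al., 2015). Gribelyuk et al. (2026, Theorem 1.2) answer $k$ such $[0,1]$-valued queries on a finite domain to error $a$ from $\widetilde O(\sqrt k/a+1/a^2)$ samples, which is nearly optimal for general queries.

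Table 1: Order of the sample size sufficient for accuracy $\varepsilon$ at fixed $\delta$. The middle three rows result from applying strategies (i)–(iii) directly to the present problem.

| Method | Trajectories |
|---|---|
| SCCP, Eq. 2 | $B^2T\log K/\varepsilon^2$ |
| Uniform Bernstein bound | $BT\log K/\varepsilon^2$ |
| Fresh data at each stage | $BT\log(TK)/\varepsilon^2$ |
| General adaptive queries | $\widetilde O(B\sqrt{TK}/\varepsilon+B^2/\varepsilon^2)$ |
| **SRC, with a matching lower bound** | $B\log(TK)/\varepsilon^2$ |

Several of our ingredients have precedents. Withholding data from an adaptive rule is the masking idea of Lei & Fithian (2018), and Kaplan et al. (2021) limit how often one individual can affect adaptive answers. Independence on the unexplored part of a Poisson process is classical (see Zuyev, 1999). Assigning observations to random levels follows Rhee & Glynn (2015). Section 4.3 adapts nested variance reduction (Zhou et al., 2018), difference estimators (Woodruff & Zhou, 2021) and sketch switching (Ben-Eliezer et al., 2022). The main new step is a representation of sequential importance weights, which can rise and fall, by coefficients that are set only once and have variance $O(B)$.

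## 4 METHOD

SRC keeps the stagewise search of SCCP and changes the estimator. We first construct the estimator and then calibrate with it.

### 4.1 Estimating Coverage from Released Trajectories

Fix a cap $B\ge1$. Let $\widehat\mu$ be the historical policy if it is known, and otherwise an estimate fitted on independent data and treated as fixed. Let $\widehat\rho_t(u)$ be the corresponding ratio, assumed finite. With $0/0=0$ and empty products equal to one, define

$$m_t=\max_{u\in\mathcal G_t}\widehat\rho_t(u),\quad M_t=\prod_{h\le t}m_h,\quad H_t=\max_{0\le h\le t}M_h,\quad b_t=\prod_{h<t}\frac{\widehat\rho_h(q_h)}{m_h},\quad g_{t,u}=M_{t-1}\widehat\rho_t(u).$$

The weight of candidate $u$ at stage $t$ factors as $b_t\,g_{t,u}$. Only $b_t$ depends on the preceding thresholds, and $b_t$ is nonincreasing in $t$. We can therefore estimate it as an initial value minus the amount lost since.

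To keep the variance small, we restart this accounting as $H_t$ grows. For $k=0,1,\dots$, let

$$\mathcal I_k=\{t:\ B4^{-k-1}<H_t\le B4^{-k}\},\qquad \sigma_k=\min\mathcal I_k,$$

where $\min\varnothing=\infty$. Each $\mathcal I_k$ is an interval of stages that depends on the trajectory but not on the schedule.

**Release rule.** Draw $N'\sim\mathrm{Poisson}(N/2)$ and keep the first $\min(N,N')$ trajectories. Give each three independent marks: a level $k$ with probability $2^{-k-1}$, a role uniform on $\{0,+,-\}$, and $U$ uniform on $(0,1)$. The role determines a release stage $\nu$, a coefficient $c$ and a window $\mathcal I$.

| Role | Release stage $\nu$ | Coefficient $c$ | Window $\mathcal I$ |
|---|---|---|---|
| $0$ | $\sigma_k$ | $b_{\sigma_k}$ | $\{\sigma_k\}$ |
| $+$ | $\sigma_k+1$ | $b_{\sigma_k+1}$ | $\mathcal I_k\setminus\{\sigma_k\}$ |
| $-$ | first $t>\sigma_k$ with $b_t<Ub_{\sigma_k+1}$ | $-b_{\sigma_k+1}$ | $\mathcal I_k\setminus\{\sigma_k\}$ |

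A trajectory with no such stage below $T$ is never released. In every row, the event $\{\nu=t\}$ and the value of $c$ on that event depend on the schedule only through $\boldsymbol q_{0:t-1}$.

**Empirical estimation.** For a function $f=f(S_t,A_t,Y_{t+1})\in[0,1]$, set

$$\omega_t(u)=6\cdot2^k\,c\,\mathbf 1\{\nu\le t,\ t\in\mathcal I\}\,g_{t,u},\qquad \widehat E_t(u,f)=\Big[\frac2N\sum_i\omega_{i,t}(u)f(\tau_i)\Big]_{[0,1]}, \tag{4}$$

where the sum runs over the kept trajectories and the brackets denote clipping. Only released trajectories enter Eq. 4. We measure the joint effect of estimating $\mu$ and capping the weights by

$$\eta=\max_{\boldsymbol q}\mathbb E_\mu\max_t|\widetilde W_t(\boldsymbol q)-W_t(\boldsymbol q)|,\qquad \widetilde W_t(\boldsymbol q)=\mathbf 1\{H_t\le B\}\prod_{h\le t}\widehat\rho_h(q_h).$$

If $\widehat\mu=\mu$, then $M_t=\max_{\boldsymbol q}W_t(\boldsymbol q)$, so Assumption 2 gives $\eta=0$.

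**Proposition 1** (Estimation after adaptive selection)**.** *Suppose Assumption 1 holds and each $\widehat q_h$ is a function of the marked trajectories released at stages $0,\dots,h$. For any fixed $t$, $u$, $f$ and $\ell>0$, with probability at least $1-3e^{-\ell}$,*

$$\big|\widehat E_t(u,f)-\mathbb E_\mu[W_t(\widehat{\boldsymbol q}_{0:t-1},u)f]\big|\le21\sqrt{B\ell/N}+2\eta.$$

The sampling error does not depend on how many thresholds were selected earlier or on the rule that selected them. The proof is in Appendix A.1.

### 4.2 Single-Release Calibration

At stage $t$, we release the trajectories with $\nu=t$ and form

$$\widehat{\mathcal F}_t=\big\{u\in\mathcal G_t:\ \widehat E_t(u,\mathbf 1\{R_t\le u\})\ge1-\alpha+\varepsilon_N\big\}, \tag{5}$$

with $\varepsilon_N$ from Eq. 3. We stop if this set is empty. Otherwise $\widehat q_t$ is the smallest minimizer of $\widehat E_t(u,\mathrm{size}(C_u))$ over $\widehat{\mathcal F}_t$.

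**Coverage guarantee.** This rule uses only released trajectories, so Proposition 1 applies to each of its at most $2TK$ estimates.

**Proposition 2** (Stagewise coverage and efficiency)**.** *Under Assumption 1, with probability at least $1-\delta$, the following hold at every stage that SRC reaches.*

*(a) A returned threshold satisfies $\mathrm{Cov}_t(\widehat{\boldsymbol q}_{0:t})\ge1-\alpha-2\eta$.*

*(b) If $u\in\mathcal G_t$ has $\mathrm{Cov}_t(\widehat{\boldsymbol q}_{0:t-1},u)\ge1-\alpha+2\varepsilon_N+2\eta$, then a threshold is returned and*

$$\mathrm{Size}_t(\widehat{\boldsymbol q}_{0:t})\le\mathrm{Size}_t(\widehat{\boldsymbol q}_{0:t-1},u)+2\varepsilon_N+4\eta.$$

*In particular, if $\mu$ is known and Assumption 2 holds, SRC is $(2\varepsilon_N,\delta)$-accurate, and on the same event a complete schedule satisfies*

$$\min_{0\le t<T}\mathrm{Cov}_t(\widehat{\boldsymbol q}_{0:t})\ge1-\alpha.$$

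No monotonicity, smoothness or mixing condition is imposed, and the state space is arbitrary. Appendix A.2 gives the proof. Appendix A.3 shows that $\eta=o_{\mathbb P}(1)$ under the estimation condition of Anonymous (2026), so SRC also has their asymptotic guarantee when $\mu$ is estimated.

### 4.3 Calibration with Large Cumulative Weights

Assumption 2 can be costly when every stage has a small effect. Suppose treatments are fair coin tosses under $\mu$ and each candidate policy has ratios $1\pm T^{-1/2}$. Then $B\ge2^{\sqrt T}$, although $\mathbb E_\mu W_t^2\le e$.

For such problems we use a different estimator. It writes the current weight as a sum of martingale increments at geometrically spaced scales, and draws fresh trajectories for a scale only when the weight has moved at that scale. Orthogonality of the increments limits the total data used. Appendix A.4 gives the construction and proof.

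**Proposition 3** (Coverage under a second-moment bound)**.** *Suppose Assumption 1 holds, $\mu$ is known and $N\ge2$. Suppose also that $\rho_t(u)\le\Gamma$ and $\mathbb E_\mu W_t(\boldsymbol q)^2\le V$ for all $t,u,\boldsymbol q$. There is a procedure, given $\Gamma$ and $V$, that satisfies (a) and (b) of Proposition 2 with probability at least $1-\delta$, with $\eta=0$ and with $\varepsilon_N$ replaced by*

$$\varepsilon_N'=320(\log_2N)^{3/2}\sqrt{\Gamma VL/N},\qquad L=\big\lceil\log\big(5T^2K\log_2(N)/\delta\big)\big\rceil.$$

In the example above, the required sample size is polylogarithmic in $T$.

## 5 WORST-CASE STUDIES

### 5.1 A Lower Bound for Every Procedure

We first show that each term in Eq. 3 is necessary.

**Proposition 4** (Minimax lower bound)**.** *Let $T\ge1$, $K\ge2$, $B\ge2$, $0<\delta\le1/4$ and $0<\varepsilon\le\alpha(1-\alpha)/8$. Suppose a possibly randomized procedure, given $\mu$ and the policy family, is $(\varepsilon,\delta)$-accurate on every problem satisfying Assumptions 1 and 2. Then*

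$$N\ge\frac{\alpha(1-\alpha)}{344}\cdot\frac{B\log(TK/\delta)}{\varepsilon^2}.$$

The proof is in Appendix A.5. Together with Proposition 2, this shows that for fixed $\alpha$ the sample complexity of self-consistent calibration is $\Theta(B\log(TK/\delta)/\varepsilon^2)$.

### 5.2 Undercoverage of SCCP

A sharper analysis of SCCP cannot give the same result, even if a vanishing safety margin is added.

**Proposition 5** (Overfitting through earlier thresholds)**.** *Let $\alpha_N\in(0,1/2)$ converge to $0.1$. For each $N$ there is a problem satisfying Assumptions 1 and 2, with known $\mu$, $K=2$, $B=3/2$ and $T=200N+1$, on which SCCP at level $\alpha_N$ always returns a complete schedule. Along this sequence,*

$$\liminf_{N\to\infty}\mathbb P\{\mathrm{Cov}_{T-1}(\widehat{\boldsymbol q})<0.87\}\ge0.06.$$

In the construction (Appendix A.6), the selected thresholds direct a harmful treatment to the patient types absent from the calibration sample. On the same problems, SRC with $\alpha=0.1$ and $\delta=1/N$ has $\varepsilon_N=O(\sqrt{\log N/N})$. It attains coverage $0.9$ at all stages with probability tending to one.

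## 6 DISCUSSION & FUTURE WORK

We determined the number of historical trajectories needed for stagewise self-consistent calibration with bounded weights. Plain reweighting can overfit across stages, but fixing each patient's coefficient before the patient influences any threshold prevents this. Beyond its effect on the weights, the horizon then costs only a logarithm.

Two questions remain open. We do not know whether the powers of $\log N$ in Proposition 3 are necessary. We also do not know the optimal dependence on $\alpha$ as $\alpha\to0$.

## REFERENCES

T. Aldirawi, Y. Li, and W. Guo. Conformal risk control under non-monotone losses: Theory and finite-sample guarantees. arXiv:2604.01502, 2026.

A. N. Angelopoulos. Conformal risk control for non-monotonic losses. arXiv:2602.20151, 2026.

A. N. Angelopoulos, S. Bates, E. J. Candès, M. I. Jordan, and L. Lei. Learn then test: Calibrating predictive algorithms to achieve risk control. *Annals of Applied Statistics*, 2025.

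Anonymous. Self-consistent conformal prediction: Reliable decisions under performative feedback. Submission to ICLR 2027, 2026.

O. Ben-Eliezer, R. Jayaram, D. P. Woodruff, and E. Yogev. A framework for adversarially robust streaming algorithms. *Journal of the ACM*, 2022.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In *STOC*, 2015.

E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.

H. Kaplan, Y. Mansour, and U. Stemmer. The sparse vector technique, revisited. In *COLT*, 2021.

J. F. C. Kingman. *Poisson Processes*. Oxford University Press, 1993.

L. Lei and W. Fithian. AdaPT: An interactive procedure for multiple testing with side information. *Journal of the Royal Statistical Society B*, 2018.

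D. Prinster, C. Fannjiang, J. W. Park, K. Cho, A. Liu, S. Saria, and S. Stanton. Conformal policy control. In *ICML*, 2026.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

R. J. Tibshirani, R. F. Barber, E. Candès, and A. Ramdas. Conformal prediction under covariate shift. In *NeurIPS*, 2019.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

D. P. Woodruff and S. Zhou. Tight bounds for adversarially robust streams and sliding windows via difference estimators. In *FOCS*, 2021.

Y. Yang, Z. Liu, T. Wang, and D. Li. Sequential conformal calibration under recursive selection. arXiv:2610.12937, 2026.

Y. Zheng and Y. Jin. Prediction sets for counterfactual decisions: Coverage, optimality, and conformal prediction. arXiv:2607.02206, 2026.

D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. In *NeurIPS*, 2018.

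S. Zuyev. Stopping sets: Gamma-type results and hitting properties. *Advances in Applied Probability*, 1999.

## APPENDIX

## A MATHEMATICAL PROOFS

We use two standard facts.

**Poisson processes** (Kingman, 1993). A $\mathrm{Poisson}(n)$ number of i.i.d. points from a law $Q$ forms a Poisson process $\xi$. Its restrictions to fixed disjoint sets are independent, and $\mathbb E\exp(\int\psi\,d\xi)=\exp(n\int(e^\psi-1)\,dQ)$ for bounded $\psi$.

**Bernstein's inequality** (Boucheron et al., 2013, Sections 2.4 and 2.8). If $\log\mathbb Ee^{\lambda X}\le v\lambda^2/\{2(1-d|\lambda|/3)\}$ for $|\lambda|<3/d$, then

$$\mathbb P\{|X|>\sqrt{2v\ell}+d\ell/3\}\le2e^{-\ell}. \tag{A1}$$

This applies to $X=\sum_i(X_i-\mathbb EX_i)$ when the $X_i$ are independent, $|X_i|\le d$ and $\sum_i\mathbb EX_i^2\le v$.

### A.1 Proof of Proposition 1

Let $Q$ be the law of one marked trajectory. We first study a fixed schedule and then account for selection.

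**Lemma 1** (Moments of the released weight)**.** *For fixed $\boldsymbol q_{0:t-1}$ and $u$, the weight $\omega=\omega_t(u)$ satisfies*

$$\mathbb E_Q[\omega\mid\tau]=\widetilde W_t(\boldsymbol q_{0:t-1},u),\qquad|\omega|\le6B,\qquad\mathbb E_Q\,\omega^2\le102B(1+\eta).$$

*Proof.* Each level–role pair has probability $1/(6\cdot2^k)$, which cancels the prefactor in Eq. 4. If $H_t=0$ or $H_t>B$, both sides of the first identity vanish. Otherwise $t$ lies in exactly one $\mathcal I_k$.

If $t=\sigma_k$, only role $0$ contributes, and it contributes $b_tg_{t,u}$. If $t>\sigma_k$, monotonicity of $b$ shows that role $-$ has been released by stage $t$ exactly when $b_t<Ub_{\sigma_k+1}$. The two signed roles then contribute

$$g_{t,u}\{b_{\sigma_k+1}-(b_{\sigma_k+1}-b_t)\}=b_tg_{t,u}.$$

This proves the first identity.

For $t\in\mathcal I_k$ we have $|c|g_{t,u}\le M_t\le B4^{-k}$. Hence $|\omega|\le6B$, and

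$$\mathbb E_Q\,\omega^2\le\sum_{k\ge0}6B2^{-k}\sum_{\text{roles}}\mathbb E_\mu\big[|c|g_{t,u}\mathbf 1\{t\in\mathcal I\}\big]. \tag{A2}$$

For role $0$, the integrand is $\widetilde W_t\mathbf 1\{\sigma_k=t\}$. These events are disjoint in $k$, so role $0$ contributes at most $6B(1+\eta)$ to Eq. A2.

For the signed roles, write $\sigma=\sigma_k$. Either $\sigma=0$ or the running maximum $H$ increases at $\sigma$. In both cases $M_\sigma=H_\sigma>B4^{-k-1}$. For $t\in\mathcal I$ this gives

$$|c|g_{t,u}\le b_{\sigma+1}B4^{-k}\le4b_{\sigma+1}M_\sigma=4\widetilde W_\sigma.$$

The stage $\sigma$ is a stopping time of the trajectory. Optional stopping gives $\mathbb E_\mu[W_\sigma\mathbf 1\{\sigma<t\}]\le1$, and so $\mathbb E_\mu[\widetilde W_\sigma\mathbf 1\{\sigma<t\}]\le1+\eta$. The two signed roles therefore contribute at most $\sum_k6B2^{-k}\cdot8(1+\eta)=96B(1+\eta)$. □

Fix $t,u,f$ and write $\psi_{\boldsymbol q}=\omega_t(u)f$ for the summand under schedule $\boldsymbol q$. Extend the calibration sample to an infinite i.i.d. sequence, and for now run the procedure on all $N'$ marked trajectories. They form a Poisson process $\xi$ with intensity $nQ$, where $n=N/2$.

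**Lemma 2** (Exponential identity after selection)**.** *For every real $\lambda$,*

$$\mathbb E\exp\Big\{\lambda\int\psi_{\widehat{\boldsymbol q}}\,d\xi-n\int(e^{\lambda\psi_{\widehat{\boldsymbol q}}}-1)\,dQ\Big\}=1.$$

*Proof.* Let $\mathcal X_h(\boldsymbol q)$ be the set of marked trajectories with $\nu=h$. The sets $\mathcal X_0(\boldsymbol q),\dots,\mathcal X_t(\boldsymbol q)$ are disjoint, and $\psi_{\boldsymbol q}$ vanishes outside their union. Neither $\mathcal I$ nor $g_{t,u}f$ depends on the schedule. Thus both $\mathcal X_h(\boldsymbol q)$ and the restriction of $\psi_{\boldsymbol q}$ to it depend only on $\boldsymbol q_{0:h-1}$. So does

$$\Lambda_h(\boldsymbol q)=\exp\Big\{\lambda\int_{\mathcal X_h(\boldsymbol q)}\psi_{\boldsymbol q}\,d\xi-n\int_{\mathcal X_h(\boldsymbol q)}(e^{\lambda\psi_{\boldsymbol q}}-1)\,dQ\Big\},$$

which has mean one for every deterministic prefix.

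Fix such a prefix $\boldsymbol q_{0:h-1}$. By induction over the stages, the event $\{\widehat{\boldsymbol q}_{0:h-1}=\boldsymbol q_{0:h-1}\}$ is determined by the restriction of $\xi$ to $\bigcup_{j<h}\mathcal X_j(\boldsymbol q)$. The same is true of $\prod_{j<h}\Lambda_j(\boldsymbol q)$. This restriction is independent of $\Lambda_h(\boldsymbol q)$. Summing over the finitely many prefixes gives

$$\mathbb E\prod_{j\le h}\Lambda_j(\widehat{\boldsymbol q})=\mathbb E\prod_{j<h}\Lambda_j(\widehat{\boldsymbol q}).$$

Applying this for $h=t,\dots,0$ proves the claim. □

*Proof of Proposition 1.* Put $x=\sqrt{B\ell/N}$. Both the estimate and its target lie in $[0,1]$, so we may assume $21x<1$. Let

$$X=\int\psi_{\widehat{\boldsymbol q}}\,d\xi-n\int\psi_{\widehat{\boldsymbol q}}\,dQ.$$

The bounds in Lemma 1 hold for every schedule, and $e^y-1-y\le y^2/\{2(1-|y|/3)\}$ for $|y|<3$. Lemma 2 therefore gives the hypothesis of Eq. A1 with $v=102nB(1+\eta)$ and $d=6B$. With probability at least $1-2e^{-\ell}$,

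$$|X|/n\le\sqrt{408(1+\eta)}\,x+4x^2\le21x\sqrt{1+\eta}\le21x+\eta.$$

By Lemma 1, $\int\psi_{\widehat{\boldsymbol q}}\,dQ$ is within $\eta$ of the target. Clipping cannot increase the error.

Finally, the actual procedure agrees with this run unless $N'>N$. The Poisson Chernoff bound gives $\mathbb P\{N'>N\}\le(e/4)^{N/2}\le e^{-N/6}\le e^{-\ell}$, since $N>441\ell$. □

### A.2 Proof of Proposition 2

*Proof.* For the analysis, complete a stopped schedule with fixed thresholds. Apply Proposition 1 with $\ell=\log(6TK/\delta)$ to every stage, every candidate $u$, and both $f=\mathbf 1\{R_t\le u\}$ and $f=\mathrm{size}(C_u)$. With probability at least $1-\delta$, all estimates have error at most $\varepsilon_N+2\eta$.

On this event, every member of $\widehat{\mathcal F}_t$ has coverage at least $1-\alpha-2\eta$, which is (a). Every $u$ as in (b) belongs to $\widehat{\mathcal F}_t$. The estimated size of $\widehat q_t$ is then no larger than that of $u$, so its true size exceeds that of $u$ by at most $2(\varepsilon_N+2\eta)$. □

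The same argument gives two variants. Without the margin in Eq. 5, coverage is at least $1-\alpha-\varepsilon_N-2\eta$, the direct counterpart of Eq. 2. If every grid contains $+\infty$, selecting it whenever $\widehat{\mathcal F}_t$ is empty preserves (a) and (b) and always yields a complete schedule.

### A.3 Remark: Estimated Historical Policies

Anonymous (2026) assume fixed $T$ and grids, Assumption 2, and that the sample mean of $|\widehat W_t(\boldsymbol q)-W_t(\boldsymbol q)|$ is $o_{\mathbb P}(1)$ for all $t,\boldsymbol q$. Here $\widehat W_t(\boldsymbol q)=\prod_{h\le t}\widehat\rho_h(q_h)$. Under these conditions, run SRC with cap $2B$ and put $\Xi=\max_{t,\boldsymbol q}|\widehat W_t-W_t|$.

The sample mean of $\min(\Xi,1)$ is $o_{\mathbb P}(1)$. Chebyshev's inequality, conditional on $\widehat\mu$, then gives $\mathbb E_\mu\min(\Xi,1)=o_{\mathbb P}(1)$. If $\Xi\le1$, then $H_t\le B+1\le2B$ and the cap is inactive. If $\Xi>1$, both $\widetilde W_t$ and $W_t$ lie in $[0,2B]$. Hence $\eta\le2B\,\mathbb E_\mu\min(\Xi,1)=o_{\mathbb P}(1)$. Proposition 2 with $\delta=1/N$ gives coverage $1-\alpha-o_{\mathbb P}(1)$.

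### A.4 Proof of Proposition 3

It suffices to estimate all coverages and sizes along the selected schedule within $\varepsilon_N'$, with probability $1-\delta$. The rule in Eq. 5 with margin $\varepsilon_N'$ then works as in Appendix A.2.

Note that $\Gamma,V\ge1$. Let $J\ge1$ be the largest integer with $24\Gamma J2^JL\le N$. If none exists, then $\varepsilon_N'>1$ and any estimates in $[0,1]$ suffice. Otherwise $J\le\log_2N$. Define

$$a=\sqrt{V2^{-J}},\qquad c_j=2^ja,\qquad d_j(X)=\mathbb E_\mu\min(X^2/c_j^2,1).$$

Below, $W_t$ denotes the weight function of the selected prefix.

**Construction.** Maintain anchor functions $\Omega_0,\dots,\Omega_J$. We always have $\Omega_J=0$, and initially $\Omega_j=1$ for $j<J$. Let $D_j$ be $\Omega_j-\Omega_{j+1}$ clipped to $[-c_{j+1},c_{j+1}]$.

To *open* level $j<J$ is to replace its data by two batches of unused trajectories: a monitoring batch of size $8\cdot2^jL$ and an estimation batch of size $\lceil\Gamma\rceil2^{j+1}L$. Open all levels at the start. At stage $t$, do the following.

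1. Estimate $\mathbb E_\mu[W_{t-1}\rho_t(u)f]$ by summing over $j<J$ the mean of $D_j\rho_t(u)f$ on the level-$j$ estimation batch. Select $\widehat q_t$, and finish if $t=T-1$.
2. Say that level $j$ *signals* if $\min\{(W_t-\Omega_j)^2/c_j^2,1\}$, summed over its monitoring batch, exceeds $16L$.
3. If some level signals, let $j$ be the highest. Set $\Omega_0=\dots=\Omega_j=W_t$ and open levels $0,\dots,j$.

The procedure stops if the data run out. We analyze it with unlimited data and show that, with the required probability, it uses at most $N$ trajectories. Since batches consist of unused observations, we may equivalently set aside independent batches for each of the $JT$ pairs of level and opening time.

**Step 1: all tests and batch means are accurate.** Call a test wrong if it signals while $d_j(W_t-\Omega_j)\le2^{-j}$, or does not signal while $d_j(W_t-\Omega_j)\ge4\cdot2^{-j}$. In these two cases the sum has mean at most $8L$ or at least $32L$. If the tested function is independent of the batch, the multiplicative Chernoff bounds show that the test is wrong with probability at most $e^{-L}$.

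Fix a monitoring batch, and consider the modified run in which that batch never signals. The at most $T$ functions tested on it in the modified run are independent of it. The actual run agrees with the modified run up to the first signal of this batch, after which the batch is discarded. So the batch makes a wrong test in the actual run with probability at most $Te^{-L}$.

The function $D_j$ changes only when level $j$ is opened, and is therefore independent of the current estimation batch. Eq. A1 with $\ell=L$ applies conditionally to each of the at most $2TK$ functions $D_j\rho_t(u)f$ evaluated on that batch. The total failure probability is at most $JT(T+4TK)e^{-L}\le\delta$. We now work on the event that no failure occurs.

**Step 2: the data suffice.** Suppose level $j$ signals at stage $t$ with anchor $W_s$. Then $\mathbb E_\mu(W_t-W_s)^2>c_j^22^{-j}=2^ja^2$. For fixed $j$, the intervals $(s,t]$ are disjoint. For any schedule, martingale increments over disjoint intervals are orthogonal, so their squared norms sum to at most $V=2^Ja^2$. Level $j$ thus signals at most $2^{J-j}$ times.

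It follows that level $j$ is opened at most $1+\sum_{i=j}^{J-1}2^{J-i}\le2^{J-j+1}$ times. Each opening uses at most $12\Gamma2^jL$ trajectories. The total is at most $24\Gamma J2^JL\le N$.

**Step 3: sampling error.** At the start of each stage $t$,

$$d_j(W_{t-1}-\Omega_j)\le4\cdot2^{-j}\quad(j\le J),\qquad d_{j+1}(\Omega_j-\Omega_{j+1})\le4\cdot2^{-j-1}\quad(j<J). \tag{A3}$$

For $j<J$, the first bound holds because the level either did not signal or has $\Omega_j=W_{t-1}$. For $j=J$, it holds because $V/c_J^2=2^{-J}$. The second bound follows from the first when level $j$ is opened, and neither anchor changes until that level is opened again.

The ratio $\rho_t(u)$ is at most $\Gamma$ and has mean one given the history before $A_t$. Hence

$$|D_j\rho_t(u)f|\le\Gamma2^{j+1}a,\qquad\mathbb E_\mu(D_j\rho_t(u)f)^2\le\Gamma\,\mathbb E_\mu D_j^2\le4\Gamma2^{j+1}a^2.$$

By Step 1, each batch mean has error at most $\sqrt8a+a/3\le4a$.

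**Step 4: clipping error.** Let $Z=W_{t-1}-\sum_{j<J}D_j$. The bias of the estimate is at most $\mathbb E_\mu[|Z|\rho_t(u)]=\mathbb E_\mu|Z|$.

Fix $j\le J$. By Eq. A3, outside an event of $P_\mu$-probability at most $8\cdot2^{-j}$, we have $|W_{t-1}-\Omega_j|\le c_j$ and no $D_i$ with $i\ge j$ is clipped. In that case $\sum_{i\ge j}D_i=\Omega_j$, so $|Z|\le c_j+\sum_{i<j}c_{i+1}\le3c_j$. Thus $P_\mu\{|Z|>3c_j\}\le8\cdot2^{-j}$.

Also $|Z|\le W_{t-1}+2c_J$, which gives $\mathbb E_\mu(|Z|-3c_J)_+\le V/c_J=a$. Integrating the tail,

$$\mathbb E_\mu|Z|\le3a+\sum_{j<J}3c_j\cdot8\cdot2^{-j}+a=(24J+4)a.$$

The total error is at most $4Ja+(24J+4)a\le32Ja$. Maximality of $J$ gives $N<96\Gamma J2^JL$, so $a^2\le96\Gamma VJL/N$. Therefore $32Ja\le\varepsilon_N'$. □

### A.5 Proof of Proposition 4

*Proof.* We use a standard testing argument. Let $P_0,\dots,P_m$ be historical laws with the same $\mu$, policies and grids. Suppose $E_1,\dots,E_m$ are disjoint events about the output, that $E_j$ has probability at least $1-\delta$ under $P_j$, and that their union has probability at most $\delta$ under $P_0$. Some $E_j$ has probability at most $\delta/m$ under $P_0$. For this $j$, data processing gives

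$$N\,\mathrm{KL}(P_j\|P_0)\ge(1-\delta)\log(m/\delta)-\log2\ge\tfrac14\log(m/\delta). \tag{A4}$$

In both constructions below, outcomes are binary, $r(s,a,y)=y$ and $\mathrm{size}(C)=|C|/2$. A threshold in $[0,1)$ gives the set $\{0\}$, and threshold $1$ gives $\{0,1\}$. Put $p=\alpha+2\varepsilon$. Then $p\pm4\varepsilon\in(0,1)$ and $p(1-p)\ge\frac34\alpha(1-\alpha)$, so

$$\mathrm{KL}\big(\mathrm{Ber}(p\pm4\varepsilon)\,\|\,\mathrm{Ber}(p)\big)\le\frac{16\varepsilon^2}{p(1-p)}\le\frac{64\varepsilon^2}{3\alpha(1-\alpha)}.$$

**Dependence on the horizon.** Let $m=T$ and $\mathcal G_t=\{0,1\}$. The first treatment equals $1$ with probability $1/B$ under $\mu$, and with probability one under both candidate policies. Later stages have a single treatment, and the state records $A_0$. If $A_0=0$, all outcomes are zero. If $A_0=1$, they are independent $\mathrm{Ber}(p)$ under $P_0$. The law $P_j$ changes only the parameter of $Y_j$, to $p-4\varepsilon$. Let $E_j$ be the event that the schedule is complete and uses threshold $0$ at stage $j-1$ only.

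**Dependence on the grid.** Let $m=K-1$ and $\mathcal G_0=\{0,1/m,\dots,1\}$. Later stages have a single treatment and grid $\{1\}$. The state $S_0=(\zeta_1,\dots,\zeta_m)$ is uniform on $\{\pm1\}^m$. Under $\mu$, the treatments $+1$ and $-1$ have probability $1/B$ each, and treatment $0$ has the remaining probability. Threshold $(i-1)/m$ induces $A_0=\zeta_i$, and threshold $1$ induces $\mu$.

The conditional mean of $Y_1$ is $p$ under $P_0$ and $p-4\varepsilon A_0\zeta_j$ under $P_j$. All later outcomes are zero. Under $P_j$, threshold $(i-1)/m$ thus has miscoverage $p-4\varepsilon\mathbf 1\{i=j\}$. Let $E_j=\{\widehat q_0=(j-1)/m\}$.

**Conclusion.** Both families satisfy Assumptions 1 and 2. Under $P_0$, every threshold below $1$ has coverage $1-\alpha-2\varepsilon$, so accuracy forbids it. Under $P_j$, exactly one such choice has coverage $1-\alpha+2\varepsilon$. Its size is smaller by $1/2>\varepsilon$, so accuracy forces $E_j$. Eq. A4 therefore applies.

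In both families, the laws differ only after a treatment event of probability at most $2/B$. Hence $\mathrm{KL}(P_j\|P_0)\le43\varepsilon^2/\{B\alpha(1-\alpha)\}$. Take the family with $m=\max(T,K-1)$. Then $TK/\delta\le(m/\delta)^2$, and Eq. A4 gives the stated bound. □

### A.6 Proof of Proposition 5

*Proof.* Let $m=100N$. A patient is *early* or *late* with equal probability and has an independent $U$ uniform on $[0,1)$. The patient's type $\theta$ is $\lfloor mU\rfloor$ if early and $m+\lfloor mU\rfloor$ if late. A flag $G$, independent of $U$ given the group, is $\mathrm{Ber}(2\alpha_N)$ for early patients and $\mathrm{Ber}(0.36)$ for late patients. Put $X=G\,\mathbf 1\{\text{early}\}$, so that $\mathbb EX=\alpha_N$.

Under $\mu$, all treatments are independent fair bits. The state records $\theta$, $G$ and past treatments. The outcomes are

$$Y_{t+1}=\begin{cases}X,&t<m,\\ \max(X,\mathbf 1\{\theta=t\}),&m\le t<2m,\\ G\,A_\theta\,\mathbf 1\{\text{late}\},&t=2m.\end{cases}$$

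The grids are $\{0,1\}$, with scores and sizes as in Appendix A.5. Call threshold $1$ *active* at stages $t<m$, and threshold $0$ *active* at stages $m\le t<2m$. An active threshold at stage $t$ gives treatment $1$ with probability $3/4$ to patients of type $t$. In all other cases the policy is $\mu$. Each patient has at most one ratio different from one, equal to $1/2+A_\theta$. Thus $B=3/2$.

Threshold $1$ is always feasible, so the schedule is complete. SCCP selects $0$ exactly when

$$\sum_iW_{i,t}(\widehat{\boldsymbol q}_{0:t-1},0)(Y_{i,t+1}-\alpha_N)\le0. \tag{A5}$$

**Stages $t<m$.** Order the early calibration patients by $U$. Let $z_0=\sum_{i=1}^N(X_i-\alpha_N)$, and obtain $z_j$ from $z_{j-1}$ by adding $(A_\theta-1/2)(X-\alpha_N)$ for the $j$th early patient. Each step has magnitude less than $1/2$. Denote the last value by $z_{\mathrm{end}}$.

By the central limit theorem for bounded triangular arrays, $N^{-1/2}(z_0,z_{\mathrm{end}}-z_0)$ converges to a pair of independent centered Gaussians. Their variances are $0.09$ and $(0.1\cdot0.81+0.4\cdot0.01)/4=0.02125$. Therefore

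$$\mathbb P\{z_0>0\ge z_{\mathrm{end}}\}\longrightarrow\frac1{2\pi}\arctan\sqrt{0.02125/0.09}>0.07.$$

On this event, let $j^*$ be the first index with $z_{j^*}\le0$. Then $z_{j^*}\in(-1/2,0]$.

Condition on the groups, the flags, the values $A_\theta$ and the ordering of the early patients. These determine $j^*$, while the sorted values of $U$ remain uniform order statistics. A fixed spacing is below $1/m$ with probability at most $N/m=0.01$. So, with limiting probability at least $0.06$, $j^*$ exists and no subsequent early patient shares the type of patient $j^*$. We work on this event.

While threshold $1$ has been selected at all earlier stages, the left side of Eq. A5 equals $z_j$, where $j$ counts the calibration patients of type below $t$. SCCP thus selects $1$ through the type of patient $j^*$, and $0$ afterward. At the end of this phase, the weighted sum of $X_i-\alpha_N$ is $z_{j^*}$.

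**Stages $m\le t<2m$.** If no calibration patient has type $t$, the left side of Eq. A5 is $z_{j^*}\le0$. SCCP selects the active threshold $0$, and no calibration weight changes.

Otherwise, the term of each patient of type $t$ rises from $-\alpha_N$ to at least $(1-\alpha_N)/2$. This increase exceeds $1/2$, so the sum is positive. SCCP selects the inactive threshold $1$, and again no calibration weight changes.

Consequently, the active policy is deployed for at least $99\%$ of the late types, while every late calibration patient keeps weight one.

**Stage $2m$.** The numerator of the estimated miscoverage of threshold $0$ is $\sum_iY_{i,T}=(0.09+o_{\mathbb P}(1))N$. The denominator is $N$ plus a partial sum of independent fair $\pm1/2$ variables. By Kolmogorov's maximal inequality, it equals $(1+o_{\mathbb P}(1))N$. Since $\alpha_N\to0.1$, SCCP selects $0$ outside an event of vanishing probability. The true miscoverage is then at least

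$$\tfrac12\cdot0.36\cdot0.99\cdot\tfrac34>0.13.\qquad\square$$

## B ALGORITHM AND COMPUTATIONAL COMPLEXITY

SRC draws $N'$ and the marks once. At each stage it updates $M_t$, $H_t$ and $b_t$ for every kept trajectory, releases those with $\nu=t$, evaluates Eq. 4 on the grid, and applies Eq. 5. It needs $O(NTK)$ operations and $O(N)$ working memory, apart from the stored data and policy evaluations. These orders match those of SCCP.

## C LIMITATIONS

This study is theoretical and reports no experiments. The constants are not optimized, so the margin in Eq. 5 can be large for cohorts of moderate size. The bounds $B$ and $V$ may themselves grow exponentially with the horizon, and Proposition 4 shows that the dependence on $B$ cannot be removed without further structure. Efficiency is measured stagewise, given the earlier thresholds, and we do not claim minimal total size over all schedules. Finally, as in Anonymous (2026), the policy family is assumed known and unmeasured confounding is excluded.
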